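# CertSync: Certifiably Optimal Robust Rotation Synchronization at the Optimal Relaxation Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

This work shows that the least-unsquared formulation of robust rotation synchronization, although nonsmooth and nonconvex, can be solved to certified global optimality in polynomial time, even when almost all measurements are outliers and the rest are noisy. Our method, CertSync, solves a convex relaxation indexed by a degree $K$. Consider the random corruption model on $\mathrm{SO}(d)$, $d\ge3$, with observation ratio $q$, inlier ratio $p$ and noise level $\sigma\lesssim p^{1/D}$, where $D=\dim \mathrm{SO}(d)$. When $p^2q\gtrsim\log n/n$, we prove that the smallest degree at which the relaxation is tight has order exactly $p^{-1/D}$. The certified minimizer estimates every rotation with error $O(\sigma\sqrt{\log n/(np^2q)})$. After smoothing the loss at scale $\sigma$, tightness and the error bound extend to all small constant noise levels. Without noise, recovery is exact and survives adversarial changes to order $npq$ measurements at every node.

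## 1 Introduction

Robust rotation synchronization asks for rotations $X_1^\star,\dots,X_n^\star\in\mathrm{SO}(d)$, given measurements $Y_{ij}$ of $X_i^\star X_j^{\star\top}$ on the edges $\mathcal E$ of a graph. It arises in structure from motion, robotic mapping and the alignment of 3D scans. In the random corruption model (RCM), a pair is observed with probability $q$. An observation is an inlier with probability $p$ and a uniformly random rotation otherwise. We study the problem

$$
\min_{X\in \mathrm{SO}(d)^n} f(X):=\sum_{(i,j)\in\mathcal E}f_{ij}(X_iX_j^\top),\qquad f_{ij}(R)=\sqrt{\|R-Y_{ij}\|_F^2+\tau^2}.\tag{1}
$$

Our main case is $\tau=0$, the least-unsquared formulation of Wang and Singer [15].

Liu, Li and So [8] proved that their subgradient method ReSync, applied to (1), converges to $X^\star$ when $p^7q^2\gtrsim\log n/n$. Their analysis is local and assumes noiseless inliers. They point to the difficulty of globally minimizing (1), and they leave open the regime $p^2q\gtrsim \log n/n$, additive noise, and adversarial outliers. We ask whether, in that regime, one can compute the *global* minimizer of (1) together with a proof of its optimality.

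**Related works.** For least squares, semidefinite relaxations are known to be tight under suitable noise bounds [1, 4, 13, 17]. However, outliers perturb the least-squares solution even if the inliers are exact.

Much less is known for robust losses. Wang and Singer [15] relax (1) over Gram matrices. They prove exact and stable recovery when $p$ exceeds a constant, about $0.49$ for $\mathrm{SO}(3)$. Related relaxations appear in [3], and [16] uses certifiable solvers for the subproblems of a reweighting scheme. For a *single* unknown rotation, [11] studies the tightness of a truncated least-squares relaxation, and [10] shows that naive relaxations of the least-unsquared loss fail at a constant outlier ratio.

Relaxations that use higher representations of the group were introduced by Bandeira, Chen and Singer [2]; see [5] for a spectral variant aimed at robust losses. Cycle-based methods [6, 7] and depth descent [9] have recovery guarantees but do not solve (1). Under the RCM, the condition in [7] approaches $p^{7/3}q\gtrsim\log n/n$ as the cycle length grows. To our knowledge, no efficient method was known to certify a global minimizer of (1) when $p\to0$, with or without noise.

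**Main contributions.** We analyze a relaxation of (1) of degree $K$ and establish the following.

- **(S.1) Exact recovery.** Without noise, degree $O(p^{-1/D})$ certifies $X^\star$ when $p^2q\gtrsim\log n/n$. An adversary may also change order $npq$ measurements per node (Theorem 2).
- **(S.2) Tightness under noise.** With noisy inliers, the global minimizer is no longer $X^\star$. The relaxation still returns it, and we bound its error at every node (Theorem 3).
- **(S.3) Optimal degree.** Below a constant multiple of $p^{-1/D}$, the relaxation has a gap. So does every certificate that replaces the edge losses by polynomial lower bounds of that degree (Theorem 4).

**Notation.** We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_2$ for the operator norm. The dimension $d\ge2$ is fixed, and $D=d(d-1)/2$. Positive constants $c,C$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d$. Edge sets are symmetric sets of ordered pairs. For a measure $\nu$, put $\nu(g)=\int g\,d\nu$. The nearest-point projection onto $\mathrm{SO}(d)$ is $\mathcal P$, and
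$$\operatorname{dist}_\infty(X,X^\star)=\min_{Q\in\mathrm{SO}(d)}\max_i\|X_i-X_i^\star Q\|.$$

## 2 Algorithm and Setup

### 2.1 CertSync: Algorithm Development

Let $\mathcal H_k$ be the space of functions on $\mathrm{SO}(d)$ given by real polynomials of degree at most $k$ in the matrix entries, with the Haar inner product. Since $\mathrm{SO}(d)$ is a variety of dimension $D$, we have $N_k:=\dim\mathcal H_k\le Ck^D$. The formula $(\pi_k(R)g)(S)=g(R^\top S)$ defines an orthogonal representation on $\mathcal H_k$.

**Relaxation.** For every pair $(i,j)$, observed or not, replace $X_iX_j^\top$ by a probability measure $\mu_{ij}$ on $\mathrm{SO}(d)$. Require that $\mu_{ii}=\delta_I$ and that $\mu_{ji}$ is the image of $\mu_{ij}$ under transposition. The relaxation of degree $K$ is

$$
\min_\mu\ F(\mu):=\sum_{(i,j)\in\mathcal E}\mu_{ij}(f_{ij})\quad\text{subject to}\quad G(\mu):=[\mu_{ij}(\pi_K)]_{i,j=1}^n\succeq0.\tag{2}
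$$

This is a variant of the relaxation in [2], and a continuous analogue of the basic semidefinite program for constraint satisfaction [12]. Unlike [2], we truncate only the constraint and keep the loss exact. The point masses at $X_iX_j^\top$ are feasible, so the value of (2) is at most $\min f$ for *every* input. Increasing $K$ shrinks the feasible set.

We call (2) **tight at $\widehat X$** if every feasible $\mu$ satisfies

$$
F(\mu)-f(\widehat X)\ \ge\ c\,pq\sum_{i,j}\int\|R-\widehat X_i\widehat X_j^\top\|^2\,d\mu_{ij}(R).\tag{3}
$$

In that case $\widehat X$ is the unique global minimizer of (1) up to a global rotation, and its point masses are the unique solution of (2).

> **Algorithm 1 (CertSync).** Input: the measurements, a degree $K\le n$, and an accuracy $\varepsilon_0\in(0,1)$.
> 1. Compute a feasible $\mu$ that is $\varepsilon_0$-optimal for (2).
> 2. Output $\widetilde X_i=\mathcal P\big(\int R\,d\mu_{i1}\big)$ and the lower bound $F(\mu)-\varepsilon_0\le\min f$.

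**Proposition 1.** *CertSync can be run in $\mathrm{poly}(n,1/\varepsilon_0)$ arithmetic operations. If (3) holds, then $\operatorname{dist}_\infty(\widetilde X,\widehat X)\le C\sqrt{\varepsilon_0/(pq)}$, and $f(\widetilde X)$ exceeds the returned lower bound by at most $Cn^2\sqrt{\varepsilon_0/(pq)}$.*

*Proof.* Restrict the measures with $i<j$ to a $\lambda$-net of size $O(\lambda^{-D})$, and weaken the constraint to $G\succeq-zI$, where $z=2nK\lambda$. Rounding a feasible point of (2) to the net changes $G$ by at most $nK\lambda$ in operator norm (see (9)) and $F$ by at most $n^2\lambda$. We obtain a bounded, finite semidefinite program, feasible with margin $z/2$, whose value exceeds that of (2) by at most $n^2\lambda$.

Given a feasible point of this program, replace $\mu_{ij}$ by $(\mu_{ij}+z\,\mathrm{Haar})/(1+z)$ for $i\ne j$. On mean-zero functions, $G$ becomes $(G+zI)/(1+z)\succeq0$. On constants it is the all-ones matrix. So the new point is feasible for (2), and its cost has changed by $O(n^2z)$. It suffices to take $\lambda=c\varepsilon_0/(n^3K)$.

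Finally, (3) and Jensen's inequality give $\|\int R\,d\mu_{i1}-\widehat X_i\widehat X_1^\top\|^2\le C\varepsilon_0/(pq)$. Projection at most doubles this distance, and each $f_{ij}$ is 1-Lipschitz. ∎

### 2.2 Noisy RCM Setup

Independently for $i<j$, let

$$
Y_{ij}=\begin{cases}X_i^\star Z_{ij}X_j^{\star\top}&\text{with probability }pq\quad((i,j)\in\mathcal A),\\ O_{ij}&\text{with probability }(1-p)q\quad((i,j)\in\mathcal A^c),\end{cases}
$$

and leave the pair unobserved otherwise. Put $Y_{ji}=Y_{ij}^\top$ and $\mathcal E=\mathcal A\cup\mathcal A^c$. The outliers $O_{ij}$ are Haar distributed. The noise is $Z_{ij}=\mathcal P(I+\sigma\Xi_{ij})$, where $\Xi_{ij}$ has independent standard Gaussian entries. This is the model used in the experiments of [8]; the theory there treats $\sigma=0$.

## 3 Main Results

All results in this section refer to the model of Section 2.2.

**Theorem 1 (overall).** *Let $d\ge3$ and $\tau=0$. Suppose that*
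$$p^2q\ge C\,\frac{\log n}{n},\qquad 0\le\sigma\le c\,p^{1/D}.$$
*With probability at least $1-O(1/n)$, the following hold.*

*(a) For all $K\ge Cp^{-1/D}$, relaxation (2) is tight at a point $\widehat X$ satisfying*
$$\operatorname{dist}_\infty(\widehat X,X^\star)\le C\sigma\sqrt{\frac{\log n}{np^2q}}.$$

*(b) For all $1\le K\le cp^{-1/D}$, the value of (2) is strictly smaller than $\min f$.*

*When $\sigma=0$, both statements also hold for $d=2$.*

For $\mathrm{SO}(3)$, the required degree therefore has order $p^{-1/3}$. In any dimension, the semidefinite constraint at the required degree has order $O(n/p)$. Only a lower bound on $p$ is needed to choose $K$.

### 3.1 Polynomial Minorants and Exact Recovery

**Theorem 2 (exact recovery).** *Let $\sigma=\tau=0$, $np^2q\ge C\log n$ and $pK^D\ge C$. With probability at least $1-O(1/n)$, the following holds simultaneously for all sets of pairs $\mathcal T$ of maximum degree at most $c\,npq$. If the measurements on $\mathcal T$ are arbitrarily replaced, inserted or deleted, then (2), formed from the modified data, is tight at $X^\star$.*

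The adversary may see both the data and $X^\star$. Its budget has optimal order, since $O(npq)$ deletions remove all inliers at a node.

**Proof outline of Theorem 2.** We start from the proof of weak sharpness in [8], which bounds each outlier loss from below by its tangent plane. If a node moves a distance $r$, this bound loses order $nq\,r^2$, while the inliers gain order $npq\,r$. That argument is therefore confined to $r\lesssim p$.

We replace the tangent plane by a touching minorant of degree $K$. It is inaccurate mainly for outliers within distance $1/K$ of the true relative rotation, and these form a fraction $K^{-D}$ of all outliers. The loss falls to order $nqK^{-D}\min(Kr^2,r)$, so the inliers dominate at *every* distance once $pK^D\gg1$. A dyadic decomposition shows that the interactions between nodes are controlled by the constraint $G\succeq0$ alone. See Appendices A and B.

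### 3.2 Tightness under Noise with a Leave-One-Out Argument

**Theorem 3 (noise).** *Let $0<\sigma+\tau\le c$, and assume $d\ge3$ or $\tau\ge\sigma$. Put $\kappa=1+\sigma/(\tau+1/K)$, and suppose that*
$$pK^D\ge C\kappa,\qquad np^2q\ge C\kappa^2\log n.\tag{4}$$
*With probability at least $1-O(1/n)$, relaxation (2) is tight at a point $\widehat X$ satisfying*
$$\operatorname{dist}_\infty(\widehat X,X^\star)\le C(\sigma+\tau)\sqrt{\frac{\log n}{np^2q}}.$$

Two special cases go beyond the noise range of Theorem 1.

- If $\tau=\sigma$, then $\kappa\le2$. Hence Theorem 1(a) holds for the smoothed loss for all $\sigma\le c$ and all $d\ge2$.
- If $\tau=0$ and $d=3$, take $K\asymp\max(p^{-1/3},\sqrt{\sigma/p})$ with a large constant. The unsmoothed problem is then solved when $np^2q\gtrsim(1+\sigma^3/p)\log n$. In particular, $p^3q\gtrsim\log n/n$ suffices for all $\sigma\le c$.

In both cases, the error bound is smaller by a factor of order $\sigma$ than the bound for the spectral estimator in [8, Theorem 2].

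**Proof outline of Theorem 3.** The certificate must now be built at a stationary point that depends on all the data. The outlier field at a node is small for fixed positions of its neighbors, but need not be small uniformly over those positions. We clip these fields, which makes the stationarity equation strongly monotone near $X^\star$. A leave-one-out comparison, in the spirit of Zhong and Boumal [17], then shows that the clipping is inactive at the solution. All estimates are uniform as $\tau\to0$. See Appendix C.

### 3.3 Degree Lower Bound and Proof of Theorem 1

**Theorem 4 (degree lower bound).** *Let $\tau=0$, $\sigma\ge0$, $np^2q\ge C\log n$ and $1\le K\le cp^{-1/D}$. With probability at least $1-O(1/n)$, the value of (2) is at most*
$$\min f-c\,n^2qK^{-D-1}.\tag{5}$$
*On the same event, (5) bounds $\min_X\sum_{\mathcal E}\ell_{ij}(X_iX_j^\top)$ from above for every choice of $\ell_{ij}\in\mathcal H_K$ with $\ell_{ij}\le f_{ij}$.*

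Thus no further valid constraints on the degree-$K$ moments can close the gap. Taking $K=1$ shows that the relaxation of [15] needs a constant inlier ratio, even if its feasible set is replaced by the exact convex hull of the Gram matrices.

**Proof outline of Theorem 4.** Blur any candidate solution at scale $1/K$. This costs $O(1/K)$ per inlier and nothing on average per outlier. For a fraction $K^{-D}$ of the outliers, the blur covers the kink of the loss. On those edges we move mass toward the kink without changing any moment of degree at most $K$, and gain order $1/K$. See Appendix D.

**Proof of Theorem 1.** Let $C_*$ be the larger of the constants $C$ in Theorems 2 and 3, and put $K_0=\lceil(2C_*/p)^{1/D}\rceil$. For small $c$ we have $K_0\sigma\le1$, so $\kappa\le2$. Theorem 2 or 3 gives (a) at degree $K_0$, and Theorem 4 gives (b) at degree $\lfloor cp^{-1/D}\rfloor$. The other degrees follow because the feasible sets are nested. ∎

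## 4 Conclusion and Discussions on Limitations

We showed that the least-unsquared problem admits polynomial-time certificates of global optimality at vanishing inlier ratios and with noisy inliers. We also determined the order of the degree that such certificates need.

**Limitations.** Our results are theoretical. The constants are not optimized, and solving (2) is far more expensive than running ReSync. For the unsmoothed loss with $\sigma\gg p^{1/D}$, we do not know whether the factor $\kappa^2$ in (4) is necessary. Adversarial changes are treated only without noise. Finally, $p^2q\gtrsim\log n/n$ is the target set in [8]; we do not claim that it is necessary for all estimators.

## Appendix A. Construction of the Certificate

### A.1 Conventions

For $X\in\mathrm{SO}(d)^n$, *passing to the frame of $X$* means applying $R\mapsto X_i^\top RX_j$ to both $Y_{ij}$ and $\mu_{ij}$. This preserves $F$, conjugates $G$ by an orthogonal matrix, and sends $X$ to $(I,\dots,I)$. We may therefore assume $X_i^\star=I$.

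In Appendices A–C, replace $K$ by the largest power of two not exceeding $\min(K,n)$. This enlarges the feasible set and does not increase $\kappa$. It preserves (4) up to a constant, since $pn\ge np^2q$. Define

$$
r(R)=\|R-I\|,\qquad w_a=\frac{r^2}{a+r},\qquad t=\tau+\frac1K,\qquad s=\sigma+t,
$$
$$
\Delta=npq,\qquad L=C_1\sqrt{nq\log n},
$$

where $C_1\ge1$ is fixed in Lemma 5. Then $\kappa=s/t$ and $cr^2\le w_s\le w_t\le\kappa w_s$.

We use a small constant $\epsilon>0$, chosen last. In the proofs, $c$ and $C$ do not depend on $\epsilon$. By choosing the constants in the hypotheses of Theorems 2 and 3, we may assume

$$
s\le\epsilon,\qquad \kappa\log n\le\kappa L\le\epsilon^2\Delta,\qquad \kappa\, nqK^{-D}\le\epsilon\Delta.\tag{6}
$$

A ball of radius $y\le1$ in $\mathrm{SO}(d)$ has Haar measure $\asymp y^D$. Hence

$$
\int(1+kr)^{-D-1}\,dR\le Ck^{-D}.\tag{7}
$$

For a smooth function $h$ on $\mathrm{SO}(d)$, put $\partial_A^jh(R)=\frac{d^j}{dy^j}h(Re^{yA})|_{y=0}$. Define the translation-invariant seminorm
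$$\|h\|_*=\sup|\partial_Ah|+t\sup|\partial_A^2h|,$$
where the suprema run over $R$ and over skew-symmetric $A$ with $\|A\|=1$.

### A.2 One-sided polynomial approximation

Fix $M=D+4$. The first lemma is a Jackson-type construction.

**Lemma 1.** *For each integer $k\ge1$ there are even polynomials $b_k,P_k$ of degree at most $2k$ with the following properties. For $0<x\le2\sqrt d+1$ and $e_k(x):=x-P_k(x)$,*
$$
b_k(x)\asymp(1+kx)^{-2M},\qquad e_k(x)\ge0,\qquad |e_k^{(j)}(x)|\le Ck^{j-1}(1+kx)^{-M}\quad(j=0,1,2).
$$

*Proof.* By rescaling, it suffices to treat $0<x\le1/2$. For $x=\sin\vartheta\in[-1,1]$ with $|\vartheta|\le\pi/2$, let
$$S(x)=k^{-3}\sum_{l=1}^k\frac{\sin^2l\vartheta}{\sin^2\vartheta}.$$
This is an even polynomial of degree $2k-2$. Since $\sum_{l\le k}\sin^2l\vartheta\asymp k\min(1,k^2\vartheta^2)$, we have $S\asymp(1+k|x|)^{-2}$. Bernstein's inequality for polynomials gives $|S^{(j)}|\le Ck^j$ on $[-\frac12,\frac12]$ for $j\le2$. Hence $|(S^M)^{(j)}|\le Ck^jS^{M-2}$ there.

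Put $b_k=S^M$, $J=S^{M+1}/\int_{-1}^1S^{M+1}$ and $Q(x)=\int_{-1}^1|x-y|J(y)\,dy$. Since $Q''=2J$, the function $Q$ is an even polynomial on $[-1,1]$. For $x\ge0$,
$$Q(x)-x=2\int_x^1(y-x)J(y)\,dy.$$
Because $J(y)\le Ck(1+k|y|)^{-2M-2}$, the $j$-th derivative of this expression is $O(k^{j-1}(1+kx)^{-2M})$ for $j\le2$. Thus $P_k=Q-C'k^{-1}S^M$ satisfies all the inequalities if $C'$ is large.

The degrees are at most $2(M+1)(k-1)+2$. Running the construction with $\lceil k/(M+1)\rceil$ in place of $k$ makes them at most $2k$ and changes only the constants. ∎

For matrices $V$ with $\|V\|\le2\sqrt d$, define

$$
\phi(V)=\sqrt{\|V\|^2+\tau^2},\quad \psi=P_K\circ\phi,\quad \chi=e_K\circ\phi,\quad \beta(V)=\big(K(t+\|V\|)\big)^{-D-1}\le1.
$$

Then $f_{ij}(R)=\psi(R-Y_{ij})+\chi(R-Y_{ij})$. On the group, $\|R-Y\|^2=2d-2\langle R,Y\rangle$ is affine in $R$, so $\psi(\cdot-Y)\in\mathcal H_K$.

**Lemma 2.** *We have $\|\nabla\psi\|\le C$ and $\|\nabla^2\psi\|_2\le C/t$. If $V$ and $V+H$ lie in the above ball and $\phi(V)>0$, then $\|\nabla\chi(V)\|\le C\beta(V)$ and*
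$$\chi(V+H)-\chi(V)-\langle\nabla\chi(V),H\rangle\ge-C\beta(V)\frac{\|H\|^2}{t+\|H\|}.$$

*Proof.* By continuity, assume $\tau>0$. The gradient bounds follow from Lemma 1. Both $\psi$ and $\chi$ are radial functions of $(V,\tau)$. A radial function with profile $g$ has Hessian eigenvalues $g''(y)$ and $g'(y)/y$ at radius $y$.

For $g=P_K$, we have $P_K'(0)=0$. So both eigenvalues have absolute value at most $CK/(1+Ky)$, which is at most $C/t$ for $y\ge\tau$.

For $g=e_K$, both eigenvalues are at least $-CK(1+Ky)^{-M}$. When $y\le1/K$, this uses $e_K'(y)\ge1-CKy$.

Let $x=\phi(V)$. If $\|H\|\le1/(2K)$, then $1+Ky\asymp1+Kx$ along the segment, and we apply Taylor's formula. Otherwise we use $\chi(V+H)\ge0$ and the bounds on $e_K(x)$ and $e_K'(x)$. In both cases the left side is at least
$$-C(1+Kx)^{-M}\frac{\|H\|^2}{1/K+\|H\|}.$$
To conclude, use $t+\|H\|\le Kt\,(1/K+\|H\|)$ and $1+Kx\asymp K(t+\|V\|)\ge Kt$. ∎

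Call $g$ **$a$-regular** if $g=\sum_kg_k$, summed over powers of two $k\le K$, where $g_k\in\mathcal H_k$ and
$$N_k\|g_k\|_{L^1}\le Ck^{-1}(1+ka)^{-3}.$$
Summing geometric series then gives

$$
\sum_kN_k\|g_k\|_{L^1}\min(1,k^2r^2)\le Cw_a,\qquad \sum_kN_k\|g_k\|_{L^1}k^2(1+ka)\le C/a.\tag{8}
$$

Affine functions with bounded coefficients are $s$-regular.

**Lemma 3.** *The function $\psi(R-I)$ is $t$-regular. There is a function $v\asymp1/(s+r)$ such that $v(R)\mathcal Q(R-I)$ is $s$-regular for every quadratic form $\mathcal Q$ with coefficients bounded by 1.*

*Proof.* For $\psi$, take $g_1=P_1(\phi(R-I))$ and $g_k=(e_{k/2}-e_k)(\phi(R-I))$ for $k\ge2$. Lemma 1 gives $|g_k|\le Ck^{-1}(1+k\tau)^{-3}(1+kr)^{-D-1}$. Now use (7) and $1+kt\le2+k\tau$.

Let $v=\sum_{4\le k\le1/s}k\,b_{k/2}(r)$, summed over powers of two. Lemma 1 gives $v\asymp1/(s+r)$. The term $k\,b_{k/2}(r)\mathcal Q(R-I)$ has degree at most $k/2+2\le k$. By (7), its $L^1$ norm is at most $Ck^{-D-1}$. ∎

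### A.3 Interactions between nodes

We need two standard facts. First, $\pi_k$ is a direct sum of subrepresentations of the tensor powers $R^{\otimes l}$ with $l\le k$. Therefore

$$
\|\pi_k(R)-\pi_k(R')\|_2\le k\|R-R'\|,\qquad\|\partial_A^j\pi_k\|_2\le k^j\quad(\|A\|=1).\tag{9}
$$

Second, $\mathcal H_k$ is invariant under left and right translations, so its reproducing kernel is $\langle\pi_k(S),\pi_k(R)\rangle$. Let $\pi_k^0$ be the restriction of $\pi_k$ to mean-zero functions. Every $g\in\mathcal H_k$ then satisfies

$$
g(R)=\text{const}+\langle\hat g,\pi_k^0(R)\rangle,\qquad \hat g=\int g(S)\pi_k^0(S)\,dS,\qquad\|\hat g\|_2\le\|g\|_{L^1}.\tag{10}
$$

**Lemma 4.** *Let $g$ be $a$-regular, $m_{ij}\in\mathbb R$ and $O_{ij}\in\mathrm{SO}(d)$. Put $g_{ij}(R)=m_{ij}g(O_{ij}^\top R)$ and $W=[m_{ij}\pi_K^0(O_{ij})]_{i,j}$.*

*(a) For every feasible $\mu$ and every node $l$,*
$$\Big|\sum_{i,j}(\mu_{ij}-\mu_{il}-\mu_{lj}+\delta_I)(g_{ij})\Big|\le C\|W\|_2\sum_i\mu_{il}(w_a).$$

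*(b) If $a=t$ and $h_i^X(R)=\sum_jg_{ij}(RX_j^\top)$, then for all $X,X'\in\mathrm{SO}(d)^n$,*
$$\Big(\sum_i\|h_i^X-h_i^{X'}\|_*^2\Big)^{1/2}\le \frac{C\|W\|_2}{t}\|X-X'\|.$$

*Proof.* Consider one dyadic piece $g_k$ and write $\pi=\pi_k^0$. The matrix $[m_{ij}\pi(O_{ij})]$ is a restriction of $W$, so its norm is at most $\|W\|_2$.

(a) Feasibility gives a factorization $\mu_{ij}(\pi)=V_iV_j^\top$. Put $U_i=V_i-V_l$. By (10), the sum for this piece equals
$$\sum_{i,j}\langle U_i,\ m_{ij}\pi(O_{ij})\hat g_kU_j\rangle .$$
Its absolute value is at most $\|W\|_2\|g_k\|_{L^1}\sum_i\|U_i\|^2$. By (9),
$$\|U_i\|^2=\mu_{il}(\|\pi-I\|^2)\le N_k\,\mu_{il}\big(\min(4,k^2r^2)\big).$$
Sum over $k$ using (8).

(b) The contribution of $g_k$ to $h_i^X-h_i^{X'}$ is $\langle\Sigma_i,\pi(\cdot)\rangle$, where
$$\Sigma_i=\sum_jm_{ij}\pi(O_{ij})\hat g_k\big(\pi(X_j)-\pi(X_j')\big).$$
By (9), its seminorm is at most $\sqrt{N_k}\,k(1+kt)\|\Sigma_i\|$. Also,
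$$\Big(\sum_i\|\Sigma_i\|^2\Big)^{1/2}\le\|W\|_2\|g_k\|_{L^1}\sqrt{N_k}\,k\,\|X-X'\|.$$
Sum over $k$ using (8). ∎

From now on, $W$ and $h_i^X$ refer to the outliers:

$$
W=[\mathbf 1_{\mathcal A^c}(i,j)\,\pi_K^0(O_{ij})],\qquad h_i^X(R)=\sum_{j:(i,j)\in\mathcal A^c}\psi(RX_j^\top-O_{ij}).
$$

We also put $\beta_{ij}=\mathbf 1_{\mathcal A^c}(i,j)\,\beta(I-O_{ij})$.

For a real $n\times n$ array $m$, define
$$[m]=\|m\|_2+\max_i\Big|\sum_jm_{ij}\Big|+\max_j\Big|\sum_im_{ij}\Big|.$$
For arrays of matrices or quadratic forms, take the maximum over coordinates. Diagonal entries are set to zero. If $|m_{ij}|\le\gamma_{ij}$ with $\gamma$ symmetric, then $[m]\le3\max_i\sum_j\gamma_{ij}$.

### A.4 A deterministic criterion for tightness

**Proposition 2.** *Fix $\widehat X$, and let $f'_{ij}$ and $O'_{ij}$ be the losses and outliers in its frame, with $f'_{ij}=0$ on unobserved pairs. Suppose there are matrices $B_{ij}=B_{ji}^\top$ and quadratic forms $\mathcal Q_{ij}$ such that, for all $i\ne j$ and $R\in\mathrm{SO}(d)$,*

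$$
f'_{ij}(R)-f'_{ij}(I)\ge\ell_{ij}(R)+v(R)\big(c\,pq\,r^2+\mathcal Q_{ij}(R-I)\big),\tag{11}
$$

*where*
$$\ell_{ij}(R)=\mathbf 1_{\mathcal A^c}(i,j)\big(\psi(R-O'_{ij})-\psi(I-O'_{ij})\big)+\langle B_{ij},R-I\rangle.$$
*Suppose also that:*

*(i) each $\ell_i:=\sum_j\ell_{ij}$ has zero Riemannian gradient at $I$;*

*(ii) $\kappa\|W\|_2$, $\kappa\max_i\|h_i^{\widehat X}\|_*$, $[B]$ and $[\mathcal Q]$ are all at most $C\epsilon\Delta$.*

*If $\epsilon$ is small enough, then (2) is tight at $\widehat X$.*

*Proof.* Work in the frame of $\widehat X$, which leaves $\|W\|_2$ unchanged. For a feasible $\mu$, put $\mathcal D=\frac1n\sum_{i,l}\mu_{il}(w_s)$. Since $\ell_{ij}(I)=0$ and $\ell_{ji}(R^\top)=\ell_{ij}(R)$,

$$
\sum_{i,j}\mu_{ij}(\ell_{ij})=\frac1n\sum_l\sum_{i,j}(\mu_{ij}-\mu_{il}-\mu_{lj}+\delta_I)(\ell_{ij})+\frac2n\sum_{i,l}\mu_{il}(\ell_i).
$$

Apply Lemma 4(a) to $\psi(R-I)$, and also to each coordinate of $R-I$ with all $O_{ij}=I$. The first term has absolute value at most $C(\kappa\|W\|_2+[B])\mathcal D\le C\epsilon\Delta\mathcal D$.

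Up to a constant, $\ell_i(R)=h_i^{\widehat X}(\widehat X_iR)+\langle\sum_jB_{ij},R\rangle$. Its first derivatives are therefore $O(\epsilon\Delta)$, and its second derivatives are $O(\epsilon\Delta/s)$. By (i),
$$|\ell_i|\le C\epsilon\Delta\min(r,r^2/s)\le C\epsilon\Delta w_s.$$
So the second term is also $O(\epsilon\Delta\mathcal D)$.

Next, expand the forms $\mathcal Q_{ij}$ in monomials. Each monomial, multiplied by $v$, gives an $s$-regular function $g$ with $|g|\le Cw_s$. Let $m$ be its array of coefficients, and decompose $\sum m_{ij}\mu_{ij}(g)$ in the same way. Lemma 4(a) bounds the mixed differences, and the row and column sums of $m$ bound the rest. The total is $O([\mathcal Q]\mathcal D)$.

Finally, $vr^2\ge cw_s$. Integrating (11) and summing gives $F(\mu)-f(\widehat X)\ge(c-C\epsilon)\Delta\mathcal D$. Since $w_s\ge cr^2$, this implies (3). ∎

### A.5 Concentration

We use the matrix Bernstein inequality [14]. For independent centered matrices of size at most $N$ and norm at most $b$, whose sum has variance parameter $V$, the sum has norm at least $y$ with probability at most $2N\exp(-y^2/(2V+2by/3))$.

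**Lemma 5.** *For $C_1$ large, each of the following holds with probability $1-O(n^{-3})$.*

*(a) $\|W\|_2\le L$.*

*(b) For a fixed $X$ and a fixed $i$, $\|h_i^X\|_*\le L$.*

*(c) Let $m_{ij}\in[-1,1]$ depend only on the randomness of the pair $\{i,j\}$ and vanish off $\mathcal E$. Then $[m-\mathbb Em]\le L$. If also $m_{ij}\ge0$, then $\sum_jm_{ij}\le2\sum_j\mathbb Em_{ij}+C\log n$ for all $i$.*

*Proof.* In (a), the blocks are centered because $\pi_K^0$ has no nonzero invariant vector. The summands have norm at most 1, the variance is at most $nq$, and the size is $nN_K\le n^C$. Since $nq\ge\log n$, Bernstein's inequality gives the claim. Part (c) follows in the same way.

In (b), Haar invariance shows that $\mathbb E\psi(RX_j^\top-O_{ij})$ does not depend on $R$. By Lemma 2, $\partial_Ah_i^X(R)$ and $t\partial_A^2h_i^X(R)$ are thus sums of independent, bounded, centered terms with total variance $O(nq)$. They are $n^C$-Lipschitz in $(R,A)$ by (9) and (10). Apply Bernstein's inequality on a net of polynomial size. ∎

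By (6), (7) and Lemma 5(c), we may also assume for all $i$ that

$$
\sum_j\mathbf 1_{\mathcal E}(i,j)\le Cnq,\qquad\sum_j\mathbf 1_{\mathcal A}(i,j)\le C\Delta,\qquad\kappa\sum_j\beta_{ij}\le C\epsilon\Delta.\tag{12}
$$

## Appendix B. Full Proof of Theorem 2

Here $s=t=1/K$, $\kappa=1$ and $\widehat X=X^\star$. The symbols $\mathcal A$, $\mathcal A^c$, $O_{ij}$, $W$ and $h_i$ refer to the original data, while $f_{ij}$ refers to the modified data.

With probability $1-O(1/n)$, we have (12), and each of $\|W\|_2$, $\max_i\|h_i^{X^\star}\|_*$ and $[\mathbf 1_{\mathcal A}-pq]$ is at most $L$. By the Chernoff bound, a fixed set $U$ with $|U|\le n/2$ has fewer than $\Delta|U|/4$ inlier edges leaving it with probability at most $e^{-\Delta|U|/16}$. A union bound shows that we may assume there is no such set. None of these events involves the adversary.

Let $\mathcal T$ have maximum degree at most $\epsilon\Delta$, and put $\tilde\beta_{ij}=\beta_{ij}+\mathbf 1_{\mathcal T}(i,j)$.

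**Pairs outside $\mathcal A\setminus\mathcal T$.** We choose $B_{ij}=B_{ji}^\top$ with $\|B_{ij}\|\le C\tilde\beta_{ij}$ such that
$$f_{ij}(R)-f_{ij}(I)\ge\ell_{ij}(R)-C\tilde\beta_{ij}w_s.$$

- For an untouched unobserved pair, take $B_{ij}=0$.
- For an untouched outlier, take $B_{ij}=\nabla\chi(I-O_{ij})$ and apply Lemma 2.
- For a pair in $\mathcal T$, take a subgradient at $I$ of the convex function $f_{ij}$. If the pair was an outlier, subtract $\nabla\psi(I-O_{ij})$. The inequality holds because, by Lemma 2, $\psi(\cdot-O_{ij})$ differs from its tangent plane at $I$ by $O(\min(r,r^2/t))$.

**Untouched inliers.** Let $y_i$ be the Riemannian gradient at $I$ of the sum over $j$ of the functions $\ell_{ij}$ defined so far. It is skew-symmetric, and $\|y_i\|\le C\epsilon\Delta$. Since $\ell_{ji}(R^\top)=\ell_{ij}(R)$, we have $\sum_iy_i=0$.

Every set $U$ with $|U|\le n/2$ has at least $\Delta|U|/8$ edges of $\mathcal A\setminus\mathcal T$ leaving it. Apply the max-flow min-cut theorem to each of the $D$ coordinates. This gives skew-symmetric matrices $B_{ij}=-B_{ji}$ on $\mathcal A\setminus\mathcal T$ with
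$$\sum_{j:(i,j)\in\mathcal A\setminus\mathcal T}B_{ij}=-y_i,\qquad\|B_{ij}\|\le C\epsilon\le\tfrac12.$$
Condition (i) of Proposition 2 now holds. On these edges,
$$f_{ij}(R)-f_{ij}(I)=r\ge\langle B_{ij},R-I\rangle+c\,vr^2.$$

Altogether, (11) holds with
$$\mathcal Q_{ij}(H)=\big(c(\mathbf 1_{\mathcal A}(i,j)-pq)-C\tilde\beta_{ij}\big)\|H\|^2.$$
Condition (ii) follows from (6), (12) and the bounds above. Proposition 2 completes the proof. ∎

## Appendix C. Full Proof of Theorem 3

Assume $\tau>0$ until the last paragraph of this appendix. Put
$$\eta=\sigma+\tau,\qquad\delta=\epsilon\min(\eta,t),\qquad\zeta=\eta L/\Delta.$$
By (6), $\zeta\le\epsilon^2\eta t/s\le\epsilon\delta$. We will intersect $O(n)$ events, each of probability $1-O(n^{-3})$.

### C.1 Curvature of the inlier terms

For $(i,j)\in\mathcal A$, let $\rho_{ij}=\phi(I-Z_{ij})$ and $u_{ij}=(I-Z_{ij})/\rho_{ij}$. The law of $Z$ is invariant under transposition and under conjugation by $\mathrm O(d)$. We claim that

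$$
\mathbb E\rho\le C\eta,\qquad\mathbb E\rho^{-1}\le C/\eta.\tag{13}
$$

The first bound follows from $\|Z-I\|\le2\sigma\|\Xi\|$. The second is immediate if $\tau\ge\sigma$. Otherwise $d\ge3$. Optimality of the projection gives $I+\sigma\Xi=ZS$ with $S$ symmetric, so
$$\sigma\|\operatorname{skew}\Xi\|=\|\operatorname{skew}((Z-I)S)\|\le\|Z-I\|(1+\|\Xi\|).$$
The ratio $(1+\|\Xi\|)/\|\operatorname{skew}\Xi\|$ is integrable because $D\ge3$. This proves (13).

We have $\operatorname{sym}(I-Z)=\frac12(Z-I)^\top(Z-I)$, so $\|\operatorname{sym}u\|\le\rho/2$. Also $\mathbb E\operatorname{skew}u=0$. Hence $\|\mathbb Eu\|\le C\eta$.

Choose $C_2$ such that $\Pr(\rho\le C_2\eta)\ge1/2$. Define, with value zero off $\mathcal A$,

$$
\mathcal S_{ij}(H)=\mathbf 1\{\rho_{ij}\le C_2\eta\}\big(\|H\|^2-\langle u_{ij},H\rangle^2\big),\qquad\gamma_{ij}=\min(1,\delta/\rho_{ij}).
$$

Then, for $i\neq j$,

$$
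\mathbb E\mathcal S_{ij}(H)\ge c\,pq\|H\|^2.\tag{14}
$$

To see this, condition on $(i,j)\in\mathcal A$ and $\rho\le C_2\eta$. If $\tau\ge\sigma$, then $\|u\|^2=1-\tau^2/\rho^2\le1-c$. If $d\ge3$, conjugation invariance makes the second moment of $\operatorname{skew}u$ isotropic. The conditional mean of $\langle u,H\rangle^2$ is then at most $(1/D+C\eta)\|H\|^2\le\frac12\|H\|^2$.

By (6), (13) and Lemma 5, we may assume $\|W\|_2\le L$, (12), and

$$
[\mathcal S-\mathbb E\mathcal S]\le CL,\qquad[\mathbf 1_{\mathcal A}u]\le C\epsilon\Delta,\qquad\max_i\sum_j\gamma_{ij}\le C\epsilon\Delta.\tag{15}
$$

For vectors $a\ne0$ and $b$, with $\hat a=a/\|a\|$, factoring a difference of squares gives
$$\|a+b\|-\|a\|-\langle\hat a,b\rangle\ge\frac{\|b\|^2-\langle\hat a,b\rangle^2}{2(\|a\|+\|b\|)}.$$
Let $(i,j)\in\mathcal A$ and $\|V-(I-Z_{ij})\|\le2\delta$. Then $\|\nabla\phi(V)-u_{ij}\|\le C\gamma_{ij}$. Taking $a=(V,\tau)$ and $b=(H,0)$ yields

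$$
\phi(V+H)-\phi(V)-\langle\nabla\phi(V),H\rangle\ge\frac{c}{\eta+\|H\|}\big(\mathcal S_{ij}(H)-C\gamma_{ij}\|H\|^2\big)_+.\tag{16}
$$

### C.2 A stationary point with small outlier fields

**Lemma 6.** *With probability $1-O(1/n)$, $f$ has a stationary point $\widehat X$ such that $\|\widehat X_i-I\|\le C\zeta<\delta$ and $\|h_i^{\widehat X}\|_*\le2L$ for all $i$.*

*Proof.* Write $X_i=e^{\theta_i}$ with $\theta_i$ skew-symmetric, and let $\mathcal B=\{\theta:\max_i\|\theta_i\|\le\delta\}$. Let $\Gamma_{ij}(\theta)$ equal $\phi(X_iX_j^\top-Z_{ij})$ on $\mathcal A$, equal $\chi(X_iX_j^\top-O_{ij})$ on $\mathcal A^c$, and vanish elsewhere. Put

$$
\Gamma=\sum_{i<j}\Gamma_{ij},\qquad\bar\theta=\frac1n\sum_i\theta_i,\qquad\Pi(\theta)=\frac{n\Delta}{2\eta}\|\bar\theta\|^2.
$$

The penalty $\Pi$ fixes the global rotation.

**Step 1: strong convexity.** Let $\theta$ and $\theta+\xi$ lie in $\mathcal B$, and put $z_{ij}=\|\xi_i\|+\|\xi_j\|$. The corresponding increment of $X_iX_j^\top$ has norm at most $4\delta$ and equals $\xi_i-\xi_j+O(\delta z_{ij})$. It differs from its linearization at $\theta$ by $O(z_{ij}^2)$. Since $\delta\le\epsilon t$, we also have $\beta(X_iX_j^\top-O_{ij})\le C\beta_{ij}$ on $\mathcal A^c$. By (16) and Lemma 2,

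$$
\Gamma_{ij}(\theta+\xi)-\Gamma_{ij}(\theta)-\langle\nabla\Gamma_{ij}(\theta),\xi\rangle\ge\frac c\eta\mathcal S_{ij}(\xi_i-\xi_j)-C\Big(\frac{\gamma_{ij}}\eta+\mathbf 1_{\mathcal A}(i,j)+\frac{\beta_{ij}}t\Big)z_{ij}^2.
$$

By (6), (12) and (15), the coefficients of $z_{ij}^2$ have row sums $O(\epsilon\Delta/\eta)$. By (14) and (15),
$$\sum_{i<j}\mathcal S_{ij}(\xi_i-\xi_j)\ge c\Delta\big(\|\xi\|^2-n\|\bar\xi\|^2\big)-CL\|\xi\|^2.$$
Hence, on $\mathcal B$, the function $\Gamma+\Pi$ exceeds each of its tangent planes by at least $\alpha\|\xi\|^2$, where $\alpha=c\Delta/\eta$. If $\xi$ is supported on one block, the same holds for $\Gamma$ with $\alpha/2$, because $n$ is large. Note that $\alpha\zeta\asymp L$.

**Step 2: clipping.** The map $\operatorname{cl}(h)=h\cdot\min(1,2L/\|h\|_*)$ is 2-Lipschitz for $\|\cdot\|_*$. Define

$$
\Lambda_i(\theta)=\nabla_x\big[\operatorname{cl}(h_i^X)(e^x)\big]_{x=\theta_i},\qquad T=\nabla\Gamma+\nabla\Pi+\Lambda.
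$$

Wherever no field is clipped, $T$ is the gradient of $f/2+\Pi$ in the coordinates $\theta$.

We always have $\|\Lambda_i\|\le CL$ and
$$\|\Lambda_i(\theta)-\Lambda_i(\theta')\|\le C\|h_i^X-h_i^{X'}\|_*+C(L/t)\|\theta_i-\theta_i'\|.$$
By Lemma 4(b), $\Lambda$ has Lipschitz constant $CL/t\le C\epsilon^2\Delta/\eta$. Together with Step 1, this gives

$$
\langle T(\theta')-T(\theta),\theta'-\theta\rangle\ge\alpha\|\theta'-\theta\|^2\qquad(\theta,\theta'\in\mathcal B).\tag{17}
$$

Brouwer's theorem, applied to $\theta\mapsto\operatorname{proj}_{\mathcal B}(\theta-T(\theta))$, gives a point $\theta\in\mathcal B$ with

$$
\langle T(\theta),\theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\mathcal B.\tag{18}
$$

Fix this $\theta$. The terms $\nabla_i\Gamma_{ij}(0)$ are bounded. They are centered, by transposition invariance for inliers and Haar invariance for outliers. So Lemma 5(c) gives $\|T_i(0)\|\le CL$ for all $i$. Taking $\theta'=0$ in (17) and (18) yields
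$$\|\theta\|\le C\sqrt n\,\zeta.$$
In particular, $\|\nabla_i\Pi(\theta)\|=(\Delta/\eta)\|\bar\theta\|\le CL$.

**Step 3: leaving one node out.** Fix a node $m$. Define $T^{(m)}$ in the same way as $T$, after deleting all edges at $m$. Let $\theta^{(m)}$ be the lexicographically first solution of the analogue of (18) for $T^{(m)}$ on $\{\theta'\in\mathcal B:\theta'_m=0\}$. It is independent of the pairs at $m$.

Let $\tilde\theta$ be $\theta^{(m)}$ with its $m$-th block replaced by $\theta_m$, and put $\xi=\tilde\theta-\theta$, so that $\xi_m=0$. By (17) and the two variational inequalities,
$$\alpha\|\xi\|^2\le\langle T(\tilde\theta),\xi\rangle\le\langle T(\tilde\theta)-T^{(m)}(\theta^{(m)}),\xi\rangle.$$
By Lemma 2, a single edge contributes $O(1)$ to $\nabla_i\Gamma$ and a function of seminorm $O(1)$ to $h_i$. Thus, for $i\ne m$, the $i$-th block of the last difference has norm at most $C\mathbf 1_{\mathcal E}(i,m)+pq$. The term $pq$ accounts for $\Pi$. By (12),

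$$
\|\xi\|\le C\sqrt{nq}/\alpha\le C\zeta,\qquad\text{and hence}\qquad\|\theta^{(m)}\|\le C\sqrt n\,\zeta.\tag{19}
$$

Apply Lemma 5(b) conditionally on $\theta^{(m)}$. The function $h_m^X$ does not depend on $X_m$, so Lemma 4(b) gives
$$\|h_m^X\|_*\le L+CL\zeta/t\le2L.$$
This holds for all $m$, so no field is clipped at $\theta$.

**Step 4: the bound at each node.** Regard $\sum_j\Gamma_{mj}$ as a function of the $m$-th block. Call it $\Phi$ when the other blocks come from $\theta$, and $\widetilde\Phi$ when they come from $\theta^{(m)}$. Each term is $C$-Lipschitz, so (12) and (19) give
$$\sup|\Phi-\widetilde\Phi|\le C\sqrt{nq}\,\|\xi\|\le CL\zeta.$$

Conditionally on $\theta^{(m)}$, the vector $\nabla\widetilde\Phi(0)$ is a sum of independent bounded terms, each nonzero with probability at most $q$. By Bernstein's inequality, it lies within $CL$ of its mean.

The outlier terms have mean zero. The inlier term for $j$ differs from the centered variable $\operatorname{skew}u_{mj}$ by at most $C\|\theta_j^{(m)}\|(1+\rho_{mj}^{-1})$. By (13) and (19), the mean has norm at most $C(pq/\eta)\sqrt n\,\|\theta^{(m)}\|\le CL$. Thus $\|\nabla\widetilde\Phi(0)\|\le CL$.

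By (18), $\langle T_m(\theta),\theta_m\rangle\le0$. Combining this with Steps 1 and 2 gives

$$
\begin{aligned}
CL\|\theta_m\|&\ge\langle\nabla\Phi(\theta_m),\theta_m\rangle\ge\Phi(\theta_m)-\Phi(0)\\
&\ge\widetilde\Phi(\theta_m)-\widetilde\Phi(0)-CL\zeta\ \ge\ \frac\alpha2\|\theta_m\|^2-CL\|\theta_m\|-CL\zeta.
\end{aligned}
$$

Since $L\asymp\alpha\zeta$, we obtain $\|\theta_m\|\le C\zeta\le C\epsilon\delta<\delta$ for every $m$.

**Step 5: stationarity.** The point $\theta$ is interior to $\mathcal B$, so $T(\theta)=0$. Therefore $\frac12\nabla_if=-(\Delta/\eta)\bar\theta$ for all $i$.

The function $f$ is constant along the curve $y\mapsto(X_ie^{y\bar\theta})_i$. In our coordinates, each block of this curve has initial velocity $\bar\theta+O(\delta\|\bar\theta\|)$. Differentiating gives $(1+O(\delta))\|\bar\theta\|^2=0$. So $\bar\theta=0$, and $\widehat X_i=e^{\theta_i}$ is stationary. ∎

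### C.3 Verification of the certificate

Pass to the frame of $\widehat X$. The transformed measurements $Z'_{ij}$ and $O'_{ij}$ are within $2\delta$ of $Z_{ij}$ and $O_{ij}$. Set
$$B_{ij}=\nabla\phi(I-Z'_{ij})\ \text{ on }\mathcal A,\qquad B_{ij}=\nabla\chi(I-O'_{ij})\ \text{ on }\mathcal A^c,$$
and $B_{ij}=0$ elsewhere. Then $\ell_{ij}$ and $f'_{ij}$ have the same gradient at $I$. Stationarity of $\widehat X$ gives condition (i) of Proposition 2.

For inliers, apply (16) together with $1/(\eta+r)\ge cv$. For outliers, apply Lemma 2 together with $w_t\le C\kappa vr^2$. In view of (14), this proves (11) with
$$\mathcal Q_{ij}(H)=c(\mathcal S_{ij}-\mathbb E\mathcal S_{ij})(H)-C(\gamma_{ij}+\kappa\beta_{ij})\|H\|^2.$$
Moreover, $\|B_{ij}-\mathbf 1_{\mathcal A}(i,j)u_{ij}\|\le C(\gamma_{ij}+\beta_{ij})$. Condition (ii) now follows from (6), (12), (15) and Lemma 6. So (2) is tight at $\widehat X$, and $\operatorname{dist}_\infty(\widehat X,X^\star)\le C\zeta$.

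It remains to treat $\tau=0$, where $\sigma>0$ and $d\ge3$. Take a sequence of small $\tau_j\downarrow0$. Condition (4) holds for each $\tau_j$, because $\kappa$ decreases in $\tau$. None of our constants or probability bounds depends on $j$. By the reverse Fatou lemma, with probability $1-O(1/n)$ the conclusion holds for infinitely many $j$. Along a subsequence, the corresponding points $\widehat X$ converge. The feasible set does not depend on $\tau$, and the losses converge uniformly. Hence (3) and the error bound pass to the limit. ∎

## Appendix D. Full Proof of Theorem 4

**Two measures with the same moments.** Parametrize the rotations of a fixed coordinate plane by $\vartheta\in[-\pi,\pi]$. On this circle, $r=2\sqrt2\,|\sin(\vartheta/2)|$. Its Fourier coefficients are
$$\hat r(l)=-\frac{4\sqrt2}{\pi(4l^2-1)},$$
and they are negative for $l\ne0$.

Let $J_0\propto(\sin(K\vartheta/2)/\sin(\vartheta/2))^4$ be the Jackson kernel, normalized as a probability density with respect to $d\vartheta/2\pi$. Put $J=J_0*J_0$, and let $\nu$ be the measure with density $J$. The function $J$ is even, has degree at most $2K$, and has nonnegative Fourier coefficients. Also $\nu(|\vartheta|)\le C/K$. Markov's inequality then gives $\sum_l\hat J(l)=\max J\ge cK$.

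With $N=4K$, define
$$\nu'=\frac1N\sum_{j=0}^{N-1}J(2\pi j/N)\,\delta_{2\pi j/N}.$$
For $g\in\mathcal H_K$, the product $gJ$ is a trigonometric polynomial of degree less than $N$. Hence $\nu'(g)=\nu(g)$, and in particular $\nu'$ is a probability measure. For the function $r$, the aliasing formula gives

$$
\nu'(r)-\nu(r)=\sum_{j\ne0}\sum_{|l|\le2K}\hat J(l)\,\hat r(jN-l)\le-\frac c{K^2}\sum_l\hat J(l)\le-\frac{c_0}K.\tag{20}
$$

Here all terms are nonpositive, and we kept only those with $j=1$.

**A feasible point near any $X$.** Fix a deterministic $X\in\mathrm{SO}(d)^n$ and pass to its frame. The outliers $O'_{ij}$ are still independent and Haar distributed. Call an outlier *close* if $\|O'_{ij}-I\|\le c_0/(4K)$. Put $\mu_{ij}=\nu'$ for close outliers, and $\mu_{ij}=\nu$ for all other pairs $i\ne j$.

Let $U_1,\dots,U_n$ be independent rotations with density $J_0$ on the circle. Then

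$$
\mu_{ij}(g)=\mathbb E_U\,g(U_iU_j^\top)\qquad\text{for all }i,j\text{ and all }g\in\mathcal H_K.\tag{21}
$$

Both $\nu$ and $\nu'$ are invariant under transposition, so $\mu$ is feasible.

**Its cost.** By (20) and the triangle inequality, $F(\mu)-f(X)\le2\sum_{i<j}\xi_{ij}$. Here $\xi_{ij}=0$ on unobserved pairs, $\xi_{ij}=C/K$ on $\mathcal A$, and on $\mathcal A^c$,
$$\xi_{ij}=\nu(\|\cdot-O'_{ij}\|)-\|I-O'_{ij}\|-\frac{c_0}{2K}\mathbf 1\{O'_{ij}\text{ is close}\}.$$
The first two terms have equal means by Haar invariance. An outlier is close with probability at least $cK^{-D}$. Since $pK^D$ is small,
$$\mathbb E\xi_{ij}\le\frac qK\big(Cp-c(1-p)K^{-D}\big)\le-cqK^{-D-1}.$$

The variables $\xi_{ij}$ are independent, bounded by $C/K$, and have variance $O(q/K^2)$. By Bernstein's inequality,
$$F(\mu)\le f(X)-cn^2qK^{-D-1},$$
except with probability at most $\exp(-cn^2qK^{-2D})\le\exp(-cn^2p^2q)$.

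Since $np^2q\ge C\log n$, we may take a union bound over a blockwise $n^{-3}$-net of $\mathrm{SO}(d)^n$, which has size $e^{O(n\log n)}$. The net contains a point with $f(X)\le\min f+2/n$, whereas $n^2qK^{-D-1}\ge n^2p^2q\ge n$. This proves (5).

Finally, let $\ell_{ij}\in\mathcal H_K$ satisfy $\ell_{ij}\le f_{ij}$. In the frame of this net point, (21) gives
$$\min_{X'}\sum_{\mathcal E}\ell_{ij}(X'_iX_j'^\top)\le\mathbb E_U\sum_{\mathcal E}\ell_{ij}(U_iU_j^\top)=\sum_{\mathcal E}\mu_{ij}(\ell_{ij})\le F(\mu).$$
This proves the second statement. ∎
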